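# From Approximate to Pure Privacy via Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that approximate differential privacy is no more powerful than pure differential privacy on data from a well-conditioned exponential family, up to logarithmic factors, once the sample is large enough to locate the parameter. For a family with $m$ parameters, let $n\ge\tilde\Omega(m/\varepsilon)$ and $\delta\le n^{-4}$. Every $(\varepsilon,\delta)$-DP algorithm, whatever its task, then has an $O(\varepsilon\log(2/\varepsilon))$-DP counterpart that returns the same output with probability $1-1/n$ when the parameter is drawn from any smooth prior. For estimation the prior can be removed: in every norm, the pure sample complexity is at most $\tilde O$ of the approximate one plus $m/\varepsilon$. The additive term is necessary. As consequences, packing lower bounds extend to approximate privacy, and we obtain tight pure rates for Gaussian means in $\ell_\infty$ and Gaussian covariances in spectral norm. The proof truncates the likelihood of each output, one record at a time, and combines this with Plünnecke's inequality from additive combinatorics. The reduction is information-theoretic.

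## 1 Introduction

Differential privacy (DP) has a pure form and an approximate form [DMNS06, DR14], and their statistical theories have developed separately. Approximate DP estimators are typically built from Gaussian noise and composition, with lower bounds from fingerprinting. Pure DP estimators are typically built from the exponential mechanism, with lower bounds from packing. On worst-case data the difference is real: releasing $d$ marginals takes about $\sqrt d$ times as many records under pure DP [HT10, SU16].

**Truncation.** Zampetakis and Zhou [ZZ25] proposed a general method for unbounded data. They discard records outside a bounded survival set, add Gaussian noise, and correct the bias using the model. This estimates an $m$-parameter exponential family with a number of samples nearly linear in $m$. The method is tied to approximate DP, since additive pure DP noise calibrated to the same survival set is about $\sqrt m$ times larger.

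One obstruction to pure DP is well understood. Merely locating a parameter in a ball of diameter $D$ takes about $m\log D/\varepsilon$ samples. We ask whether this is the only obstruction.

> *Once there are enough samples to locate the parameter, can an approximate DP algorithm do anything on exponential family data that a pure DP algorithm cannot?*

We show that, up to logarithmic factors, it cannot.

### 1.1 Contributions

In this summary the regularity parameters of the family are constants and its diameter is polynomial.

- (See **Theorem 3.1**) If $n\ge\tilde\Omega(m/\varepsilon)$ and $\delta\le n^{-4}$, every $(\varepsilon,\delta)$-DP algorithm agrees with an $O(\varepsilon\log(2/\varepsilon))$-DP algorithm with probability $1-1/n$, under every smooth prior. The new algorithm is private on all datasets.
- (See **Theorem 3.4**) On any one product distribution, over any domain, every $(\varepsilon,\delta)$-DP algorithm agrees with a $4\varepsilon$-DP algorithm with probability $1-4n\delta$.
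- (See **Theorem 4.1** and **Corollary 4.2**) For every notion of parameter error, an approximate DP estimator with $n$ samples yields a pure DP estimator with $\tilde O(n+m/\varepsilon)$ samples that is accurate at every interior parameter. Packing lower bounds above this threshold therefore hold for approximate DP.
- (See **Theorems 4.3** and **4.4**) Under pure DP, estimating a Gaussian mean in $\ell_\infty$ takes $\tilde\Theta\big(\frac1{\alpha^2}+\frac{\sqrt d}{\alpha\varepsilon}+\frac d\varepsilon\big)$ samples. Estimating a Gaussian covariance in spectral norm takes $\tilde\Theta\big(\frac d{\alpha^2}+\frac{d^{3/2}}{\alpha\varepsilon}+\frac{d^2}\varepsilon\big)$.

To our knowledge, no reduction like Theorem 3.1 was known even for Gaussian means. We need neither the log-concavity nor the polynomial sufficient statistics assumed in [ZZ25]. Unlike their algorithm, ours is not computationally efficient.

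**Technical Contributions.** Fix an output $z$ and regard its probability as a function of the dataset. Pure DP says that the logarithm of this function is Lipschitz. Approximate DP controls only most single-record changes. A union bound over longer sequences of changes would require exponentially small $\delta$.

We avoid the union bound by truncating the *values* of the function along one coordinate at a time, at a level that preserves its mean. This operation preserves order and contracts $L^1$. Hence repairing one coordinate never undoes another, and the errors add. That settles product distributions.

With an unknown parameter, the repairs made for different parameters must be reconciled. If two datasets have nearby sufficient statistics, their posteriors overlap enough to do so. If not, we can afford to forget the dataset and keep only the parameter. This leaves a problem on $\mathbb R^m$: is a function whose logarithmic gradient is usually bounded close to one whose logarithmic gradient is always bounded? We answer yes, with constants independent of $m$, by adapting Petridis's proof of Plünnecke's inequality [Pet12].

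### 1.2 Related Works

**DP Exponential Family Estimation.** Our starting point is [ZZ25]. For one-parameter families, McMillan, Smith and Ullman [MSU22] obtain locally optimal estimators from two-point tests, for which pure and approximate DP have the same rates. They point out that this approach fails in high dimension. Recent work treats single parameters of larger models [ADT25, BLMS26] and approximate DP learning of arbitrary learnable classes [AAB+26].

**From Approximate to Pure DP.** Randomized post-processing gives a general conversion when $\delta$ is exponentially small in the output dimension [LWMW25]. For Gaussian noise, this loses a polynomial factor. A conversion with inverse-polynomial $\delta$ is known in the local model [BNS18]. For linear queries, the gap is polylogarithmic in the universe size [NTZ13], which is polynomial in the data dimension. Rogers, Roth, Smith and Thakkar [RRST16] showed that approximate DP bounds max-information on product distributions. We derive a bound of that kind from Lemma 3.3.

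**Robustness and Lower Bounds.** Robust estimators can be made pure DP [HKMN23, AUZ23]. This is nearly optimal for Gaussians in total variation and for low-dimensional tasks, but it does not compare the two privacy notions for a general high-dimensional task. Approximate DP lower bounds for exponential families have relied on fingerprinting and the score attack [KMS22, CWZ23].

**Tools.** Repairing a function one coordinate at a time is a method from property testing. It has been used to test the Lipschitz property, with applications to privacy [JR13, DJRT13]. Our contraction argument is that of Crandall and Tartar [CT80]. Extending likelihoods from typical datasets and then normalizing follows [BCSZ18].

## 2 Preliminaries

Standard facts about privacy and log-concave measures are collected in Appendix A.

### 2.1 Notation

Records lie in a standard Borel space $\mathcal X$, and $d_H$ is Hamming distance on $\mathcal X^n$. Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability given by the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if its output distributions on datasets at distance one are $(\varepsilon,\delta)$-close. It is $\varepsilon$-DP if $\delta=0$.

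The algorithms we convert have countable range, which estimators achieve by rounding. For such an algorithm $\mathcal A$, put $q_z(x)=\Pr[\mathcal A(x)=z]$. Measurable means universally measurable, so that suprema of Borel functions over datasets are allowed.

A function $f\ge0$ on a metric space is *$L$-log-Lipschitz* if $f(x)\le e^{L\,\mathrm{dist}(x,y)}f(y)$ for all $x,y$. A function on $\mathcal X^n$ is *$L$-flat in coordinate $i$* if $f(x)\le e^Lf(y)$ whenever $x,y$ differ only in coordinate $i$. We write $[t]_a^b=\min\{b,\max\{a,t\}\}$ for truncation and $|\cdot|$ for the Euclidean norm. The sets $B_\eta(\Theta)$ and $B_{-\eta}(\Theta)$ are the $\eta$-neighborhood and $\eta$-interior of $\Theta$.

### 2.2 Exponential Families

Let $P_\theta$ have density
$$p_\theta(x)=\exp\big(\langle\theta,T(x)\rangle-\Upsilon(\theta)\big)$$
with respect to an arbitrary $\sigma$-finite base measure, where $T:\mathcal X\to\mathbb R^m$. Put $\tau_\theta=\mathbb E_\theta T$ and $S(x)=\sum_iT(x_i)$.

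**Assumption 2.1 (Statistical Assumptions).** For some $\lambda,\eta\in(0,1]$ and $D\ge1$:

- **(S1)** $\Theta\subset\mathbb R^m$ is a convex body of diameter at most $D$.
- **(S2)** $B_\eta(\Theta)$ lies in the natural parameter space, and $\lambda I\preceq\mathrm{Cov}_\theta(T)\preceq I$ on it.

Condition (S2) combines the covariance and interiority assumptions of [ZZ25]. Since $\nabla^2\Upsilon=\mathrm{Cov}_\theta(T)$, it gives
$$\mathbb E_\theta\,e^{\eta\langle v,T-\tau_\theta\rangle}\le e^{\eta^2/2}\le2\qquad(\theta\in\Theta,\ |v|\le1).\tag{1}$$
From here on, $\tilde O$ hides logarithmic factors and powers of $1/\lambda$ and $1/\eta$.

### 2.3 Smooth Priors

**Definition 2.2.** A probability density $\pi$ on $\Theta$ is *$\Lambda$-smooth* if it extends to a $\Lambda$-log-Lipschitz function on $\mathbb R^m$ with integral at most $2$. We also call the extension $\pi$.

Mixtures of $\Lambda$-smooth priors are $\Lambda$-smooth. If $\Theta$ contains a ball of radius $r$, its uniform prior is smooth with $\Lambda=2m/r$. To see this, extend it by the factor $e^{-\Lambda\,\mathrm{dist}(\theta,\Theta)}$ and use $\mathrm{vol}\,B_t(\Theta)\le e^{mt/r}\,\mathrm{vol}\,\Theta$.

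## 3 Purifying Private Algorithms via Truncation

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 2.1 holds, $\varepsilon\in(0,1]$, $n\ge2$, $\delta\le n^{-4}$, and*
$$\varepsilon n\ \ge\ \frac{C\log n}{\lambda\eta^2}\,\big(m\log(nD)+\Lambda\big).\tag{2}$$
*For every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ on $\mathcal X^n$ there is an $\varepsilon'$-DP algorithm $\mathcal A'$, with*
$$\varepsilon'=\frac{C\,\varepsilon\log(2/\varepsilon)}{\lambda\eta^2},$$
*such that every $\Lambda$-smooth prior $\pi$ satisfies*
$$\mathbb E_{\theta\sim\pi}\,\mathbb E_{X\sim P_\theta^n}\ \mathrm{TV}\big(\mathcal A(X),\mathcal A'(X)\big)\le\frac1n .$$

The total variation distance is taken with the dataset fixed. The theorem therefore preserves guarantees about the sample as well as guarantees about the population.

**Remark 3.2 (Necessity of the Hypotheses).** The threshold $m/\varepsilon$ cannot be lowered by more than logarithmic factors (Section 4.2). Nor can the average over $\theta$ be replaced by a supremum for general tasks (Appendix C.3). For estimation, we remove the average in Theorem 4.1.

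### 3.1 Technical Overview

Fix one smooth prior $\pi$ and put $\gamma=n^{-4}$. We take $C$ large, so (2) also makes $n$ large. Define the mixture and the posterior for Lebesgue measure on $\Theta$:
$$\mu=\int_\Theta P_\theta^n\,d\theta,\qquad \Pi_x(d\theta)\propto e^{\langle\theta,S(x)\rangle-n\Upsilon(\theta)}\mathbf 1_\Theta(\theta)\,d\theta .$$
Thus $\mu(dx)\Pi_x(d\theta)=d\theta\,P_\theta^n(dx)$. Set
$$w(x)=\int\pi\,d\Pi_x,\qquad f_z(x)=w(x)\,q_z(x).$$
Under $\pi$, the dataset has law $w\mu$, and $f_z(x)$ is the joint density of dataset and output. It suffices to approximate the functions $f_z$ in $L^1(\mu)$ by log-Lipschitz functions and then normalize.

- Section 3.2 does this for a product measure.
- Section 3.3 compares $f_z(x)$ with $f_z(y)$ when $|S(x)-S(y)|$ is small, at a cost quadratic in that distance.
- Section 3.4 compares them when it is large, at a linear cost.
- Section 3.5 finds a set of typical datasets on which the smaller of the two costs is proportional to $d_H(x,y)$.
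- Section 3.6 extends from that set to all datasets.

Lemmas 3.5, 3.7 and 3.8 are stated under the hypotheses of Theorem 3.1.

### 3.2 Truncating the Likelihood

**Lemma 3.3.** *Let $P$ be a product distribution on $\mathcal X^n$, let $L\ge0$, and let $f\ge0$ be bounded. There is an $L$-log-Lipschitz $g$ with $\mathbb E_Pg=\mathbb E_Pf$ such that*
$$\mathbb E_P|g-f|\le2\sum_{i=1}^n\mathbb E_P|f-f^{(i)}|$$
*whenever each $f^{(i)}\ge0$ is bounded and $L$-flat in coordinate $i$.*

**Theorem 3.4.** *For every product distribution $P$ on $\mathcal X^n$ and every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$, there is a $4\varepsilon$-DP algorithm $\mathcal A'$ with*
$$\mathbb E_{X\sim P}\,\mathrm{TV}(\mathcal A(X),\mathcal A'(X))\le4n\delta.$$

Both proofs are in Appendix B.1.

### 3.3 Nearby Sufficient Statistics

We apply Lemma 3.3 separately under each $P_\theta^n$ and use the overlap of the posteriors.

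**Lemma 3.5.** *There are functions $\mathrm{err}_z\ge0$ with $\sum_z\int\mathrm{err}_z\,d\mu\le12n\gamma$ such that, for all datasets $x,y$,*
$$e^{-4\varepsilon d_H(x,y)}\big(f_z(x)-2\,\mathrm{err}_z(x)\big)\le f_z(y)+4\exp\Big(\frac{|S(x)-S(y)|^2}{\lambda n}\Big)\,\mathrm{err}_z(y).$$

The proof is in Appendix B.2.

### 3.4 Distant Sufficient Statistics

The quadratic cost becomes too large when $|S(x)-S(y)|$ exceeds $\varepsilon n$. For that range we need a Euclidean counterpart of Lemma 3.3. Treating the coordinates of $\theta$ one at a time would lose a factor $\sqrt m$. The next lemma loses no factor of the dimension.

**Lemma 3.6.** *Let $F\in W^{1,1}(\mathbb R^m)$ be nonnegative and let $\ell>0$. Then*
$$\inf_G\int|F-G|\ \le\ \frac3\ell\int\big(|\nabla F|-\ell F\big)_+,$$
*where the infimum is over $6\ell$-log-Lipschitz functions $G\ge0$.*

We apply it to the probability of each output as a function of $\theta$. Put
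$$H=4\varepsilon^2n+6\varepsilon\sqrt{n\log n}.$$

**Lemma 3.7.** *There are functions $\bar f_z\ge0$ such that:*

1. $\sum_z\int|\bar f_z-f_z|\,d\mu\le14n\gamma$;
2. $\bar f_z(x)\le\exp\big(2H+18\varepsilon|S(x)-S(y)|/\lambda\big)\,\bar f_z(y)$ *for all $x,y$;*
3. $\sum_z\sup_x\bar f_z(x)\le3e^H(9\varepsilon n)^m$.

The proofs are in Appendices B.3 and B.4.

### 3.5 The Survival Set

Our survival set consists of whole datasets.

**Lemma 3.8.** *There are a Borel set $\mathcal G\subset\mathcal X^n$ and a number $1\le\kappa=O(\log(2/\varepsilon)/\eta^2)$ with two properties. First, $P_\theta^n(\mathcal G)\ge1-n^{-2}$ for all $\theta\in\Theta$. Second, if $x,y\in\mathcal G$ have $k=d_H(x,y)\le n/2$ and $s=|S(x)-S(y)|$, then*
$$\min\{s^2/n,\ \varepsilon s\}\le\kappa\varepsilon k.$$

The proof is in Appendix B.5.

### 3.6 Proof of Theorem 3.1

**One prior.** Put $L=42\kappa\varepsilon/\lambda$ and define
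$$\underline f_z=\min\{(f_z-2\,\mathrm{err}_z)_+,\ \bar f_z\},\qquad h_z(y)=\sup_{x\in\mathcal G}\ \underline f_z(x)\,e^{-Ld_H(x,y)}.$$
On input $y$, the algorithm $\mathcal A'$ outputs $z$ with probability proportional to $h_z(y)$. Each $h_z$ is $L$-log-Lipschitz on all of $\mathcal X^n$.

Fix $x,y\in\mathcal G$, and let $k=d_H(x,y)$ and $s=|S(x)-S(y)|$. We bound $\underline f_z(x)e^{-Lk}$ in three cases.

*Case 1: $k\le n/2$, and either $s\le\varepsilon n$ or $s^2\le\lambda n\log n$.* By Lemma 3.8, $s^2/(\lambda n)\le\log n+\kappa\varepsilon k/\lambda$. Lemma 3.5 then gives the bound $f_z(y)+4n\,\mathrm{err}_z(y)$.

*Case 2: $k\le n/2$, $s>\varepsilon n$ and $s^2>\lambda n\log n$.* Here $2H\le20\varepsilon s/\lambda$, and Lemma 3.8 gives $\varepsilon s\le\kappa\varepsilon k$. The exponent in Lemma 3.7(2) is at most $38\kappa\varepsilon k/\lambda\le Lk$, so the bound is $\bar f_z(y)$.

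*Case 3: $k>n/2$.* The bound is $c_z=e^{-Ln/2}\sup\bar f_z$. We have $\mu(\mathcal X^n)\le D^m$ and $H\le10\varepsilon n$. By Lemma 3.7(3) and (2),
$$\mu(\mathcal X^n)\sum_zc_z\le3(9nD)^me^{-11\varepsilon n}\le n^{-2}.$$

Also $h_z\ge\underline f_z$ on $\mathcal G$. Together these bounds give, on $\mathcal G$,
$$|h_z-f_z|\le4n\,\mathrm{err}_z+|\bar f_z-f_z|+c_z.$$
Hence $\sum_z\int_{\mathcal G}|h_z-f_z|\,d\mu=O(n^{-2})$. In particular, $\sum_zh_z$ is finite and positive somewhere, and so everywhere. By Fact A.2, $\mathcal A'$ is $2L$-DP. Its expected total variation error under $\pi$, including the event $X\notin\mathcal G$, is $O(n^{-2})<1/(2n)$.

**All priors.** By the Arzelà–Ascoli theorem, the $\Lambda$-smooth priors have a finite $1/(2n)$-net $\pi_1,\dots,\pi_K$ in total variation. Consider the vectors in $\mathbb R^K$ that dominate the errors of some $2L$-DP algorithm under these priors. They form a convex set, since mixtures of $2L$-DP algorithms are $2L$-DP and total variation is convex.

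Suppose this set missed $(-\infty,1/(2n))^K$. A separating hyperplane would then give a mixture of the $\pi_j$ under which every $2L$-DP algorithm has error at least $1/(2n)$. That mixture is $\Lambda$-smooth, contradicting the first part. So one algorithm has error below $1/(2n)$ on the whole net, and at most $1/n$ under every smooth prior. ∎

## 4 Private Estimation

### 4.1 Every Family and Every Norm

A random truncation of the data tilts $P_\theta$ to $P_{\theta+u}$ for a $u$ of our choice. An estimator can therefore supply its own smooth prior.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $\varepsilon\in(0,1]$. For every $n_0$ there is*
$$N=\tilde O\Big(n_0+\frac{m\log(2D)}\varepsilon\Big)$$
*with the following property. Let $E\subset\mathbb R^m$ be a Borel set and let $\delta\le N^{-4}$. Suppose an $(\varepsilon,\delta)$-DP estimator with $n_0$ samples satisfies $\Pr_\theta[\hat\theta-\theta\in E]\ge1-\beta$ for all $\theta\in\Theta$. Then an $\varepsilon$-DP estimator with $N$ samples satisfies*
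$$\Pr\nolimits_\theta[\hat\theta-\theta\in E]\ge0.99-\beta\qquad\text{for every }\theta\in B_{-\eta}(\Theta).$$

The proof is in Appendix C.1. The set $E$ may be the ball of any norm or seminorm, so nuisance parameters are allowed.

**Corollary 4.2 (Packing for Approximate DP).** *In the setting of Theorem 4.1, let $\beta\le0.2$. Suppose $\mathcal C\subset B_{-\eta}(\Theta)$ has Euclidean diameter at most $r$ and the sets $\theta+E$, $\theta\in\mathcal C$, are disjoint. Then*
$$n_0+\frac{m\log(2D)}\varepsilon\ \ge\ \tilde\Omega\Big(\frac{\log(|\mathcal C|/2)}{\varepsilon r}\Big).$$

*Proof.* By (S2) and Pinsker's inequality, $\mathrm{TV}(P_\theta,P_{\theta'})\le|\theta-\theta'|/2$. Apply Fact A.3 to the pure DP estimator. ∎

### 4.2 Private Gaussian Mean Estimation

In the next two theorems, $\alpha\le1/10$, $\varepsilon\le1$, and the required success probability is $3/4$.

**Theorem 4.3.** *Given samples from $\mathcal N(\theta,I_d)$ with $\theta\in[-1,1]^d$, the $\varepsilon$-DP sample complexity of achieving $\|\hat\theta-\theta\|_\infty\le\alpha$ is*
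$$\tilde\Theta\Big(\frac1{\alpha^2}+\frac{\sqrt d}{\alpha\varepsilon}+\frac d\varepsilon\Big).$$

Approximate DP needs only the first two terms. At constant $\alpha$, this shows that the additive term in Theorem 4.1 is necessary. So is the threshold in Theorem 3.1, from which that term arises.

### 4.3 Private Gaussian Covariance Estimation

**Theorem 4.4.** *Given samples from $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq2I$, the $\varepsilon$-DP sample complexity of achieving $\|\hat\Sigma-\Sigma\|_{\mathrm{op}}\le\alpha$ is*
$$\tilde\Theta\Big(\frac d{\alpha^2}+\frac{d^{3/2}}{\alpha\varepsilon}+\frac{d^2}\varepsilon\Big).$$

For comparison, using the Frobenius-norm guarantee of [HKMN23] gives $\tilde O(d^2/\alpha^2+d^2/(\alpha\varepsilon))$. Both theorems are proved in Appendix C.2.

## 5 Conclusion & Future Work

On a well-conditioned exponential family, the price of pure privacy is, up to logarithms, the price of locating the parameter. Above that threshold one may design estimators with truncation and Gaussian noise and prove lower bounds by packing. Both then apply to either notion of privacy.

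We do not know whether the loss $\log(2/\varepsilon)/(\lambda\eta^2)$ can be replaced by an absolute constant. It would also be useful to identify algorithms, such as the gradient method of [ZZ25], whose pure counterparts can be computed efficiently.

## References

- [AAB+26] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
- [ADT25] H. Asi, J. Duchi, K. Talwar. On privately estimating a single parameter. arXiv:2503.17252.
- [ALPT10] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *JAMS*, 2010.
- [AUZ23] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.
- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*, 2018.
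- [BCSZ18] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. 2018.
- [BLMS26] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
- [BNS18] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.
- [CT80] M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- [DJRT13] K. Dixit, M. Jha, S. Raskhodnikova, A. Thakurta. Testing the Lipschitz property over product distributions with applications to data privacy. *TCC*, 2013.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
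- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- [JR13] M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SICOMP*, 2013.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.
- [KMP24] K. Khudiakova, J. Maas, F. Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. 2024.
- [KMS22] G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. *NeurIPS*, 2022.
- [LWMW25] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.
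- [MSU22] A. McMillan, A. Smith, J. Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
- [Pet12] G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 2012.
- [RRST16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
- [ZZ25] M. Zampetakis, F. Zhou. Private statistical estimation via truncation. arXiv:2505.12541.

## A Deferred Preliminaries

**Fact A.1.** *If densities $a,b$ are $(\varepsilon,\delta)$-close, then $\int\big|a-[a]_{e^{-\varepsilon}b}^{e^\varepsilon b}\big|\le2\delta$. Mixtures of $(\varepsilon,\delta)$-close pairs are $(\varepsilon,\delta)$-close.*

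Both claims follow from the definition, since the integrand is $(a-e^\varepsilon b)_++e^{-\varepsilon}(b-e^\varepsilon a)_+$.

**Fact A.2 (Normalization).** *Let the $h_z$ be $L$-log-Lipschitz on $\mathcal X^n$, with $0<Z=\sum_zh_z<\infty$. The algorithm $\mathcal A'$ with output probabilities $h_z/Z$ is $2L$-DP. For every $x$ and every number $w\ge0$,*
$$w\cdot\mathrm{TV}(\mathcal A(x),\mathcal A'(x))\le\sum_z|h_z(x)-wq_z(x)|.$$

*Proof.* The sum $Z$ is also $L$-log-Lipschitz, which gives privacy. For the bound, use the triangle inequality and $\sum_z|h_z-wh_z/Z|=|Z-w|\le\sum_z|h_z-wq_z|$. ∎

**Fact A.3 (Packing).** *Let $P_1,\dots,P_K$ be within total variation $t$ of $P_0$. Suppose an $\varepsilon$-DP algorithm with $N$ samples from $P_j$ outputs a point of $E_j$ with probability at least $3/4$, where the $E_j$ are disjoint. Then $N\ge\log(K/2)/(4\varepsilon t)$.*

*Proof.* Samples from $P_j$ and $P_0$ can be coupled to differ in at most $4Nt$ places with probability at least $3/4$. By group privacy, each $E_j$ has probability at least $e^{-4\varepsilon Nt}/2$ under $P_0$. Sum over $j$. ∎

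**Proposition A.4 ([KMP24]).** *Let $\nu\propto e^{-U}$ be a probability density, where $U:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is $a$-strongly convex. Let $\nu'\propto e^V\nu$, where $V$ is $\ell$-Lipschitz. There is a coupling of $\theta\sim\nu$ and $\theta'\sim\nu'$ with $|\theta-\theta'|\le\ell/a$ almost surely.*

In particular, $\Pi_x$ and $\Pi_y$ can be coupled so that
$$|\theta-\theta'|\le|S(x)-S(y)|/(\lambda n).\tag{3}$$

Let $\Psi(\sigma)=\log\int_\Theta e^{\langle\theta,\sigma\rangle-n\Upsilon(\theta)}d\theta$. Its gradient is the mean of the corresponding density, so by the proposition it is $1/(\lambda n)$-Lipschitz. With $\Delta=S(x)-S(y)$, this gives
$$\int\Big(\frac{d\Pi_x}{d\Pi_y}\Big)^2d\Pi_y=e^{\Psi(S(x)+\Delta)+\Psi(S(x)-\Delta)-2\Psi(S(x))}\le e^{|\Delta|^2/(\lambda n)}.\tag{4}$$

## B Omitted Proofs from Section 3

### B.1 Proofs of Lemma 3.3 and Theorem 3.4

*Proof of Lemma 3.3.* First take $n=1$. The function
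$$\varphi_f(t)=\mathbb E(t-f)_+-\mathbb E(f-e^Lt)_+$$
is continuous and nondecreasing. It is nonpositive at $0$ and tends to infinity. Let $t(f)$ be its smallest nonnegative root, and put
$$\mathsf Rf=[f]_{t(f)}^{e^Lt(f)}.$$
Then $\mathsf Rf$ is $L$-flat, $\mathbb E\,\mathsf Rf=\mathbb Ef$, and $\mathsf R(cf)=c\,\mathsf Rf$ for $c>0$. We need three further properties.

*Order.* If $f\le f'$, then $\varphi_f\ge\varphi_{f'}$. Hence $t(f)\le t(f')$ and $\mathsf Rf\le\mathsf Rf'$ pointwise.

*Contraction.* Because $\mathsf R$ preserves order and means,
$$\mathbb E(\mathsf Rf-\mathsf Rf')_+\le\mathbb E[\mathsf R(f\vee f')-\mathsf Rf']=\mathbb E(f-f')_+.$$
So $\mathsf R$ does not increase $L^1$ distances.

*Fixed points.* If $f'$ is $L$-flat, then $\inf f'$ is a root of $\varphi_{f'}$. Thus $\mathsf Rf'\le f'$, with equality almost everywhere because the means agree. By contraction, $\|\mathsf Rf-f\|_1\le2\|f-f'\|_1$.

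For general $n$, let $\mathsf R_i$ apply $\mathsf R$ to coordinate $i$ with the other coordinates fixed, and put $g=\mathsf R_n\cdots\mathsf R_1f$.

Suppose a function is $L$-flat in a coordinate $j\ne i$. Its restrictions to two lines in direction $i$ that differ only in coordinate $j$ are pointwise within a factor $e^L$. Both lines carry the same measure, so by order and homogeneity this remains true after applying $\mathsf R_i$. Therefore $g$ is $L$-flat in every coordinate, which means that it is $L$-log-Lipschitz.

Finally, contraction gives
$$\|\mathsf R_i\cdots\mathsf R_1f-f\|_1\le\|\mathsf R_{i-1}\cdots\mathsf R_1f-f\|_1+\|\mathsf R_if-f\|_1.$$
Summing over $i$ proves the bound. ∎

Since $t(f)\le a$ exactly when $\varphi_f(a)\ge0$, the construction is Borel in the dataset. It is jointly Borel in $\theta$ when $P=P_\theta^n$.

*Proof of Theorem 3.4.* Fix a record $x^\circ$. For each $i$, let $b_z=q_z(x_{-i},x^\circ)$ and $q_z^{(i)}=[q_z]_{e^{-\varepsilon}b_z}^{e^\varepsilon b_z}$. This function is $2\varepsilon$-flat in coordinate $i$. By Fact A.1,
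$$\sum_z|q_z(x)-q_z^{(i)}(x)|\le2\delta\quad\text{for every }x.\tag{5}$$
Lemma 3.3 gives $2\varepsilon$-log-Lipschitz functions $g_z$ with
$$\mathbb E_Pg_z=\mathbb E_Pq_z,\qquad\sum_z\mathbb E_P|g_z-q_z|\le4n\delta.\tag{6}$$
Their sum has mean one, so it is finite and positive everywhere. Apply Fact A.2 with $w=1$. ∎

### B.2 Proof of Lemma 3.5

**The weight $w$ is nearly flat.** Fix $i$ and $x_{-i}$. Let $\Pi_{x_{-i}}$ be the posterior for these $n-1$ records, and put $w_{-i}=\int\pi\,d\Pi_{x_{-i}}$. Define the predictive densities
$$a=\int p_\theta\,\Pi_{x_{-i}}(d\theta),\qquad a_\pi=\frac1{w_{-i}}\int p_\theta\,\pi(\theta)\,\Pi_{x_{-i}}(d\theta).$$
By Bayes' rule, $w(x)=w_{-i}\,a_\pi(x_i)/a(x_i)$. Proposition A.4 couples the two mixing measures within distance
$$r=\frac{\Lambda}{\lambda(n-1)}\le\frac{2\eta\varepsilon}{C\log n}.$$
If $|\theta-\theta'|\le r$, then $\log(p_{\theta'}/p_\theta)\le\langle\theta'-\theta,T-\tau_{\theta'}\rangle+r^2/2$. By (1), this exceeds $\varepsilon$ with $P_{\theta'}$-probability at most $2e^{-\eta\varepsilon/(2r)}\le\gamma$. The same holds with $\theta$ and $\theta'$ exchanged. Hence $a$ and $a_\pi$ are $(\varepsilon,\gamma)$-close.

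Let $w^{(i)}=[w]_{e^{-\varepsilon}w_{-i}}^{e^\varepsilon w_{-i}}$. Under $\mu$, the conditional density of $x_i$ is $a$, and $w_{-i}$ integrates to one. Fact A.1 therefore gives $\int|w-w^{(i)}|\,d\mu\le2\gamma$.

The product $w^{(i)}q_z^{(i)}$ is $4\varepsilon$-flat in coordinate $i$. By (5),
$$\sum_z\int|f_z-w^{(i)}q_z^{(i)}|\,d\mu\le2\gamma+2\delta(1+2\gamma)\le6\gamma.$$

**Repairing under each parameter.** Let $g_{z,\theta}$ be the $4\varepsilon$-log-Lipschitz function that Lemma 3.3 produces from $f_z$ under $P_\theta^n$. Put
$$\mathrm{err}_z(x)=\int|g_{z,\theta}(x)-f_z(x)|\,\Pi_x(d\theta).$$
Integrating the bound of Lemma 3.3 over $\Theta$ gives $\sum_z\int\mathrm{err}_z\,d\mu\le12n\gamma$.

**Comparing two datasets.** By Markov's inequality, the set
$$U=\{\theta:g_{z,\theta}(x)\ge f_z(x)-2\,\mathrm{err}_z(x)\}$$
has $\Pi_x(U)\ge1/2$. By Cauchy–Schwarz and (4),
$$\Pi_y(U)\ge\tfrac14e^{-|S(x)-S(y)|^2/(\lambda n)}.$$
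For $\theta\in U$ we have $g_{z,\theta}(y)\ge e^{-4\varepsilon d_H(x,y)}(f_z(x)-2\,\mathrm{err}_z(x))$. Therefore
$$\mathrm{err}_z(y)\ge\Pi_y(U)\Big(e^{-4\varepsilon d_H(x,y)}\big(f_z(x)-2\,\mathrm{err}_z(x)\big)-f_z(y)\Big)_+.$$
Rearranging proves the lemma. ∎

### B.3 Proof of Lemma 3.6

Rescale so that $\ell=1$. Both sides are continuous in $F\in W^{1,1}$, so we may assume that $F$ is smooth, nonnegative and compactly supported. Put $\Gamma=\int(|\nabla F|-F)_+$.

**Discretization.** Let $\mathbb L=\zeta\mathbb Z^m$, $\rho=2\sqrt m\,\zeta$ and $K=e^\rho$. All $o(1)$ terms refer to $\zeta\to0$. For a function $g\ge0$ on $\mathbb L$, define
$$\langle g\rangle=\zeta^m\sum_{\theta\in\mathbb L}g(\theta),\qquad\mathsf Mg(\theta)=\max\Big\{g(\theta),\ K^{-1}\max_{v\in\mathbb L,\,|v|\le\rho}g(\theta+v)\Big\}.$$
By Taylor's theorem, $\mathsf MF-F\le\rho(|\nabla F|-F)_++O(\rho^2)$. The left side vanishes outside a bounded set, so
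$$\langle\mathsf MF-F\rangle\le(K-1)\Gamma',\qquad\text{where }\Gamma'=\Gamma+o(1).$$

**An extremal function.** Let $\Phi(g)=\langle\mathsf Mg\rangle-K\langle g\rangle$. Let $g$ minimize $\Phi$ over the compact set of lattice functions $0\le g\le F$. The inequality $\Phi(g)\le\Phi(F)$ gives
$$\langle\mathsf Mg-g\rangle+(K-1)\langle F-g\rangle\le(K-1)\Gamma'.\tag{7}$$

**Its growth stays small.** This step is Petridis's argument. We have $\mathsf M(h\vee h')=\mathsf Mh\vee\mathsf Mh'$ and $\mathsf M(h\wedge h')\le\mathsf Mh\wedge\mathsf Mh'$. So for finitely supported $h,h'\ge0$,
$$\Phi(h\vee h')+\Phi(h\wedge h')\le\Phi(h)+\Phi(h').$$
Let $h'$ be a positive multiple of a translate of $g$. Since $\Phi$ is homogeneous and translation invariant, $h'$ minimizes $\Phi$ among the nonnegative functions below it. Thus $\Phi(h\wedge h')\ge\Phi(h')$, and so $\Phi(h\vee h')\le\Phi(h)$.

The function $\mathsf M^kg$ is the maximum of $g$ and finitely many such $h'$. Consequently $\Phi(\mathsf M^kg)\le\Phi(g)$. With $a_k=\langle\mathsf M^kg-g\rangle$, this reads $a_{k+1}\le Ka_k+a_1$. By (7),
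$$a_k\le a_1\frac{K^k-1}{K-1}\le\Gamma'K^k.$$

**The envelope.** Put $G_0=\sup_{k\ge0}K^{-2k}\mathsf M^kg$. Since $\mathsf M^kg$ increases with $k$,
$$G_0-g\le\sup_{k\ge1}K^{-2k}(\mathsf M^kg-g)\le(1-K^{-2})\sum_{j\ge1}K^{-2j}(\mathsf M^jg-g).$$
Hence $\langle G_0-g\rangle\le\Gamma'(1-K^{-2})/(K-1)\le2\Gamma'$.

On $\mathbb R^m$, define the $6$-log-Lipschitz function
$$G(\theta)=\max_{v\in\mathbb L}g(v)e^{-6|\theta-v|}.$$
Two lattice points at distance $t$ are joined by $k=\lceil2t/\rho\rceil$ lattice steps of length at most $\rho$: divide the segment into $k$ equal pieces and round the endpoints. Since $K^{-3k}\ge K^{-3}e^{-6t}$, we get $g\le G\le K^3G_0$ on $\mathbb L$. With (7),
$$\langle|F-G|\rangle\le\langle F-g\rangle+\langle G-g\rangle\le3\Gamma+o(1).$$
On each lattice cell, $G$ varies by a factor $1+o(1)$. Also $\langle G\rangle$ is bounded, and $F$ is uniformly continuous with compact support. Therefore $\int|F-G|\le3\Gamma+o(1)$. ∎

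### B.4 Proof of Lemma 3.7

Put $Q_z(\theta)=\mathbb E_\theta\,q_z(X)$. The $P_\theta$ are mutually absolutely continuous, so each $Q_z$ is either positive or identically zero. In the second case set $\bar f_z=0$ and omit $z$ below.

**Dependence on the parameter.** Let $b_{z,i}=\mathbb E_\theta[q_z\mid X_{-i}]$. Differentiating under the integral gives
$$\nabla Q_z(\theta)=\sum_i\mathbb E_\theta\big[(q_z-b_{z,i})(T(X_i)-\tau_\theta)\big].$$
At every dataset, the distributions $(q_z)_z$ and $(b_{z,i})_z$ are $(\varepsilon,\delta)$-close. By Fact A.1, $|q_z-b_{z,i}|\le2\varepsilon b_{z,i}+r_{z,i}$, with remainders $r_{z,i}\ge0$ satisfying $\sum_zr_{z,i}\le2\delta$ pointwise.

The variable $b_{z,i}$ has mean $Q_z(\theta)$ and is independent of $X_i$. By (S2), $\mathbb E_\theta|\langle v,T-\tau_\theta\rangle|\le1$ for unit $v$, and $\mathbb E_\theta|T-\tau_\theta|\le\sqrt m$. Testing each $\nabla Q_z$ against its own direction gives
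$$\sum_z\big(|\nabla Q_z(\theta)|-2\varepsilon nQ_z(\theta)\big)_+\le2n\sqrt m\,\delta\qquad(\theta\in\Theta).$$

On $\mathbb R^m$, define $F_z(\theta)=\pi(\theta)\,Q_z(\mathrm{proj}_\Theta\theta)$. The projection is $1$-Lipschitz, $\int\pi\le2$, and $\Lambda\le\varepsilon n$. So $F_z\in W^{1,1}$ and
$$\sum_z\int\big(|\nabla F_z|-3\varepsilon nF_z\big)_+\le4n\sqrt m\,\delta.$$
By (2), $\sqrt m/\varepsilon<n$. Lemma 3.6 thus supplies $18\varepsilon n$-log-Lipschitz functions $G_z$ with
$$\sum_z\int|F_z-G_z|\le4n\gamma.\tag{8}$$

**Dependence on the dataset.** Fix $\theta$ and $z$, write $Q=Q_z(\theta)$, and take $g=g_z$ from (6) with $P=P_\theta^n$. Let $v=\varepsilon^2n$. The function $\log g$ has differences bounded by $2\varepsilon$. The moment form of McDiarmid's inequality gives
$$\mathbb E\,e^{t(\log g-\mathbb E\log g)}\le e^{t^2v/2}\qquad(t\in\mathbb R).$$
In particular, $\log Q-v/2\le\mathbb E\log g\le\log Q$. With $t=H/(4v)\ge1$,
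$$\mathbb E(g-e^HQ)_+\le\frac{\mathbb E\,g^{1+t}}{(e^HQ)^t}\le Qe^{2t^2v-tH}=Qe^{-H^2/(8v)}\le Q\gamma.$$
For the lower tail,
$$\mathbb E(e^{-H}Q-g)_+\le Q\Pr[\log g-\mathbb E\log g\le-H/2]\le Qe^{-H^2/(8v)}\le Q\gamma.$$
Define the truncated ratio $R_z(\theta,x)=[q_z(x)/Q_z(\theta)]_{e^{-H}}^{e^H}$. The two tail bounds and (6) give
$$\sum_z\mathbb E_\theta\big|q_z(X)-Q_z(\theta)R_z(\theta,X)\big|\le4n\delta+2\gamma\le6n\gamma.\tag{9}$$
Also $\mathbb E_\theta R_z\le2$, because $R_z\le1+q_z/Q_z$.

**Construction.** Put
$$\bar f_z(x)=\int G_z(\theta)\,R_z(\theta,x)\,\Pi_x(d\theta).$$
Recall that $f_z(x)=\int\pi(\theta)q_z(x)\,\Pi_x(d\theta)$. On $\Theta$,
$$|G_zR_z-\pi q_z|\le|G_z-F_z|\,R_z+\pi\,|Q_zR_z-q_z|.$$
Integrating against $d\theta\,P_\theta^n(dx)$ and using (8) and (9) proves claim 1.

Claim 2 follows from the coupling (3), the log-Lipschitz bound on $G_z$, and $e^{-H}\le R_z\le e^H$.

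For claim 3, note that $\int e^{-18\varepsilon n|u|}du\ge\int e^{-18\varepsilon n\|u\|_1}du=(9\varepsilon n)^{-m}$. Hence $\sup G_z\le(9\varepsilon n)^m\int G_z$. By (8), $\sum_z\int G_z\le3$. ∎

### B.5 Proof of Lemma 3.8

We first bound all subset sums. Bounds of this type appear in [ALPT10]. Put $V_i=T(X_i)-\tau_\theta$ and
$$R=\frac{6\sqrt m\log n}\eta,\qquad t_k=\frac{7k\log(en/k)}\eta,\qquad\omega_k=\sqrt k\,R+2t_k.$$
By (1) and a union bound over $nm\le n^2$ coordinates, all $|V_i|\le R$ except with probability $4n^{-4}$.

Fix indices $i_1<\dots<i_k$. Let $W_j=V_{i_1}+\dots+V_{i_j}$ and $\xi_j=\langle W_{j-1}/|W_{j-1}|,V_{i_j}\rangle$, with $\xi_j=0$ if $W_{j-1}=0$. By (1), the conditional mean of $e^{\eta(\xi_j)_+}$ given the earlier vectors is at most $3$. Thus
$$\Pr\Big[\sum_j(\xi_j)_+>t_k\Big]\le3^ke^{-\eta t_k}.$$
The union of these events over all subsets has probability at most $\sum_k(en/k)^{-4k}\le n^{-3}$.

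Outside the exceptional events, expanding $|W_j|^2$ shows that $W=\max_j|W_j|$ satisfies $W^2\le kR^2+2Wt_k$. So $W\le\omega_k$.

Let $\mathcal G$ consist of the datasets with
$$\Big|\sum_{i\in J}T(x_i)-\sum_{i\in J'}T(x_i)\Big|\le2\omega_k\quad\text{for all }k\text{ and all }|J|=|J'|=k.$$
We have shown that $P_\theta^n(\mathcal G)\ge1-n^{-2}$.

Suppose $x,y\in\mathcal G$ differ on a set $J$ of size $1\le k\le n/2$. Choose a set $J'$ of size $k$ on which they agree. Comparing both datasets with $J'$ gives $s\le4\omega_k$. There are three cases.

- If $\sqrt kR\ge2t_k$, then $s^2/n\le64kR^2/n\le\varepsilon k$ by (2).
- If $\sqrt kR<2t_k$ and $k\ge\varepsilon^2n$, then $\varepsilon s\le16\varepsilon t_k=O(\varepsilon k\log(2/\varepsilon)/\eta)$.
- Otherwise $s\le16t_k$ and $u=k/n<\varepsilon^2$. Since $\sqrt u\log^2(e/u)$ is bounded on $(0,1]$, we get $s^2/n=O(ku\log^2(e/u)/\eta^2)=O(\varepsilon k/\eta^2)$. ∎

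## C Omitted Details from Section 4

### C.1 Proof of Theorem 4.1

**Parameters.** Choose $\varepsilon_0$ with $\varepsilon/\varepsilon_0=\tilde O(1)$ and $C\varepsilon_0\log(2/\varepsilon_0)/(\lambda\eta^2)\le\varepsilon$. Put
$$r=\frac\eta{8\log n},\qquad\Lambda=\frac{2(m+3\log n)}r.$$
Here $n=\tilde O(n_0+m\log(2D)/\varepsilon)$ is chosen so that $n\ge2n_0\varepsilon/\varepsilon_0$ and (2) holds with $\varepsilon_0$.

Run the given estimator on a random subsample of $n_0$ out of $n$ records. With $p=n_0/n$, the result is $(\log(1+p(e^\varepsilon-1)),p\delta)$-DP [BBG18], and hence $(\varepsilon_0,\delta)$-DP. Let $\mathcal A'$ be its $\varepsilon$-DP counterpart from Theorem 3.1.

**The estimator.** Let $b=\lceil8e^4\log n\rceil$ and $N=n(b+1)$.

1. Draw $u\in\mathbb R^m$ with density proportional to $e^{-\Lambda|u|}$.
2. Split the data into $n$ blocks of the form $(X_0,\dots,X_b)$. In each block, let $X_j$, $j\ge1$, survive with probability $\min\{1,e^{\langle u,T(X_j)-T(X_0)\rangle-2}\}$. Keep the first survivor, or $X_0$ if there is none.
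3. Run $\mathcal A'$ on the $n$ retained records and subtract $u$ from its output.

**Privacy.** For fixed $u$ and fixed coins in step 2, each input affects at most one retained record. The estimator is therefore $\varepsilon$-DP.

**Accuracy.** Fix $\theta\in B_{-\eta}(\Theta)$. We have $\Pr[|u|>r]\le2^me^{-\Lambda r/2}\le n^{-3}$. So the law of $\theta+u$, conditioned on lying in $\Theta$, is $\Lambda$-smooth.

Fix $|u|\le r$. By (1), a record satisfies $|\langle u,T-\tau_\theta\rangle|\le1$ except with probability $4n^{-8}$. Condition on an $X_0$ with this property. Each candidate then survives with probability at least $e^{-4}/2$, so a survivor exists except with probability $n^{-4}$.

The survivor's density is proportional to $p_{\theta+u}$ times a factor that is at most one and equals one on $\{\langle u,T-\tau_\theta\rangle\le1\}$. Its total variation distance from $P_{\theta+u}$ is therefore at most
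$$P_{\theta+u}\big(\langle u,T-\tau_\theta\rangle>1\big)\le2e^{-\eta/(2r)}=2n^{-4}.$$
Here we used (1) and $\langle u,\tau_{\theta+u}-\tau_\theta\rangle\le r^2\le1/2$.

The retained dataset is thus within $O(n^{-3})$ of $P_{\theta+u}^n$. By Theorem 3.1, the output of $\mathcal A'$ lies in $\theta+u+E$ with probability at least $1-\beta-1/n-O(n^{-3})\ge0.99-\beta$. ∎

### C.2 Proofs of Theorems 4.3 and 4.4

**Upper bounds.** In both cases take $\delta$ to be a sufficiently small inverse polynomial in $d/(\alpha\varepsilon)$.

For means, take $T(x)=x$, $\Theta=[-2,2]^d$ and $\lambda=\eta=1$. Truncate the records to norm $O(\sqrt{d+\log n})$, which changes none of them with high probability. Release their mean with the Gaussian mechanism. The $\ell_\infty$ error is $\tilde O(1/\sqrt n+\sqrt d/(\varepsilon n))$. Apply Theorem 4.1.

For covariances, divide the data by $\sqrt6$, so that the precision matrix $\theta$ lies between $3I$ and $6I$. Use $T(x)=-xx^\top/2$, the Frobenius inner product, and $\Theta=\{2I\preceq\theta\preceq7I\}$. For symmetric $V$,
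$$\mathrm{Var}_\theta\langle V,T\rangle=\tfrac12\|\theta^{-1/2}V\theta^{-1/2}\|_F^2.$$
So Assumption 2.1 holds with $\eta=1$, $\lambda=1/128$, $D=5\sqrt d$ and $m=d(d+1)/2$.

The same truncation, followed by the Gaussian mechanism on the second-moment matrix, has spectral error $\tilde O(\sqrt{d/n}+d^{3/2}/(\varepsilon n))$ for $n\ge d$ [KLSU19]. On these well-conditioned matrices, inversion changes small spectral errors by a constant factor. Apply Theorem 4.1.

**Lower bounds.** The terms $1/\alpha^2$ and $d/\alpha^2$ are the classical non-private bounds.

For means, use the packing $\{0,\pm3\alpha\}^d$. For covariances, take a maximal set with pairwise spectral distances above $2\alpha$ in the spectral ball of radius $5\alpha$ about $\frac32I$. By volume it has at least $(5/2)^m$ points.

In both cases the distributions are within total variation $O(\min\{1,\alpha\sqrt d\})$ of the center. Fact A.3 gives
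$$N=\Omega\Big(\frac m\varepsilon+\frac m{\varepsilon\alpha\sqrt d}\Big),$$
with $m=d$ and $m=d(d+1)/2$ respectively. ∎

### C.3 Why General Tasks Need a Prior

Consider $\mathcal N(\theta,I_m)$ with $m\ge2$ and $\varepsilon=1/\sqrt{mn}$, where $n$ is a polynomial in $m$ large enough for (2). Let $r=C'\log n/(\varepsilon n)\le1$ for a large constant $C'$. Choose $2^m$ means $\theta_j$ in a ball of radius $2r$ with pairwise distances at least $r$.

Let $\mathcal T_j$ be the set of datasets whose empirical measure is within $O(\sqrt{m/n})$ of $P_{\theta_j}$ on every halfspace. By the VC inequality, $\mathcal T_j$ has probability at least $0.99$ under $P_{\theta_j}^n$. Any two of these distributions differ by at least $r/3$ on some halfspace. So the sets $\mathcal T_j$ are at pairwise Hamming distance at least $rn/4$.

Propose-test-release [DR14] therefore outputs $j$ on $\mathcal T_j$ with probability $0.99$, under $(\varepsilon,n^{-4})$-DP. By Fact A.3, an $\varepsilon'$-DP algorithm that reproduces this behavior at every $\theta_j$ needs
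$$\varepsilon'=\Omega\big(m/(nr)\big)=\Omega(\varepsilon m/\log n).$$
Thus Theorem 3.1 would be false with a supremum over $\theta$ in place of the average.
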